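# The Worst-Case FDR as a Function of the Location Tolerance in Multiple Testing of Local Extrema

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dSTEM algorithm of Cheng, He and Schwartzman reports change points as significant local extrema of a smoothed derivative. A report counts as correct if it falls within a tolerance $b$ of a true change point, although $b$ plays no part in the algorithm. We ask which tolerances the algorithm can honor when nothing is known about the jump sizes. For change points at least $d$ apart in correlated Gaussian noise, the worst-case false discovery rate (FDR) is found exactly as $d$ grows. It is the nominal level plus a Gaussian tail in $b\sqrt{\log d}$, and the least favorable jump size has a phase transition governed by the kernel and the noise. For a fixed tolerance inside the kernel support, the nominal level is exceeded. The largest excess over periodic signals is a power of $d$, whose exponent is also found exactly.

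## 1 Introduction

An estimated change point almost never coincides with a true one, so an error rate for change point detection must say how close is close enough. Cheng, He and Schwartzman [4] do this with a *location tolerance* $b$. Their dSTEM algorithm, derived from the STEM algorithm for peaks [5, 14], has four steps:

1. *Smoothing*: convolve the data with the derivative of a kernel.
2. *Candidates*: list the local maxima and minima of the result.
3. *P-values*: refer each height to the height distribution of extrema of pure noise.
4. *Testing*: apply the Benjamini–Hochberg (BH) procedure [2] at level $\alpha$.

They obtain asymptotic FDR control for every fixed $b$, provided that the smallest jump is much larger than $\sqrt{\log L}$, where $L$ is the length of the sequence. Such jumps are located almost perfectly, so $b$ disappears from the limit. The extension to piecewise linear signals [11] also lets the signal strength diverge. For smaller jumps the tolerance matters: Table 1 of [4] shows an FDR between 0.113 and 0.131 at $\alpha=0.1$, increasing with the bandwidth. What tolerance does dSTEM need if the jumps may have any size?

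Other work on the FDR for change points defines errors differently. FDRSeg [13] uses a tolerance determined by the neighboring estimates. Davis and Walther [6] obtain finite-sample control for independent observations by reporting the whole window on which a test rejects. Neither concerns accuracy inside the window. Gao, Hu and Zhao [9] study the FDR of BH as a curve, but index it by effect size for independent statistics.

The closest work is that of Green and Taylor [10], who find the limiting Gaussian law of the location of a thresholded peak. The precision $P$ in (3.1) below is the one-dimensional form of their precision matrix. They let the curvature of every true peak diverge, and they control per-comparison error rates at a deterministic threshold. The worst case in our problem can consist of jumps tending to zero, and the threshold is chosen by BH.

We answer the question in two ways. Let $g$ be the kernel scaled to height one, $k=-g''(0)$, and $\lambda$ the second spectral moment of the standardized, differentiated noise. Write $\bar\Phi=1-\Phi$.

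First, as the minimal spacing $d$ grows, the supremum of the FDR over all numbers, positions, signs and sizes of jumps is
$$
\alpha+2(1-\alpha)\bar\Phi\big(b\sqrt{P_*}\big)+o(1)
$$
(Theorem 5.1), where
$$
P_*=k\log d\cdot\min\{\chi,\ 1+(\chi-1)\vartheta(\beta)\},\qquad
\chi=\frac{2k}{\lambda},\quad \beta=\frac{\log d}{\log L},\quad
\vartheta(\beta)=\frac{1-\sqrt{1-\beta}}{1+\sqrt{1-\beta}}. \tag{1.1}
$$
Thus the nominal level holds uniformly if and only if $b\sqrt{\log d}\to\infty$. When $\chi>1$, the least favorable jumps are barely large enough to produce discoveries. When $\chi<1$, they have signal-to-noise ratio about $\sqrt{2\log d}$.

Second, fix $b$ inside the kernel support and let $L\to\infty$ first, so that the change points have positive density as in [4]. The worst limiting FDR over periodic signals is then $\alpha+d^{-\kappa(b)+o(1)}$ (Theorem 5.2), where
$$
\kappa(b)=\min\Big\{1-g(b),\ \frac{g'(b)^2}{g'(b)^2+\lambda g(b)^2}\Big\}. \tag{1.2}
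$$

The idea behind both results is that a jump competes with order $d$ noise extrema. It affects BH only if it multiplies the local rate of significant extrema by a factor of about $d$. An increase of that size forces those extrema to concentrate near the jump, however small the jump is.

## 2 The multiple testing scheme

### 2.1 The model

Let $y(t)=\sum_j a_j\mathbb 1(t\ge v_j)+z(t)$, where $z$ is stationary Gaussian noise. Fix a kernel $w_\gamma$ with support $[-s,s]$, and let $\sigma'_\gamma$ be the standard deviation of $w'_\gamma*z$. The standardized smoothed derivative is
$$
X=\frac{w'_\gamma*y}{\sigma'_\gamma}=m+Z,\qquad m(t)=\sum_jA_jg(t-v_j),
$$
where $g=w_\gamma/w_\gamma(0)$ and $A_j=a_jw_\gamma(0)/\sigma'_\gamma$. The following conditions hold throughout.

**(C1)** The function $g\in C^2(\mathbb R)$ is even, positive and log-concave on $(-s,s)$, and zero elsewhere. Its derivative is piecewise monotone, and $k=-g''(0)>0$.

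**(C2)** The process $Z$ is centered, stationary and Gaussian, with unit variance and $C^2$ paths. Its covariance satisfies $|r^{(i)}(t)|\le C|t|^{-\theta}$ for $0\le i\le4$ and some $\theta\in(0,1]$.

Long memory is allowed. Under (C2), $Z$ is mixing and $|r(t)|<1$ for $t\ne0$. Put $\lambda=-r''(0)$ and write $Z''=-\lambda Z-\tau W$, where $\tau>0$ and $W$ has unit variance. The *jet* $\xi(t)=(Z,Z'/\sqrt\lambda,W)(t)$ is standard normal in $\mathbb R^3$.

Positive constants $c,C$ may change from line to line and never depend on the signal. Condition (C1) implies, for all $\delta,c>0$,
$$
g(h)\le C_\delta|g'(h)|\ \ (|h|\ge\delta),\qquad -g''\le Cg,\qquad
\sup_{A}\int_{-s}^s(1+|Ag''|)e^{-c(Ag')^2}dh<\infty. \tag{2.1}
$$
The first bound follows from log-concavity. The second holds because $g''\ge0$ near $\pm s$. The third follows by changing variables on each interval where $g'$ is monotone.

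Let $\mathcal S(L,d)$ be the class of signals whose change points are at least $d$ apart and whose *supports* $[v_j-s,v_j+s]$ lie in $U=(-L/2,L/2)$. The number of jumps $J\le L/d+1$ may be zero, and their sizes are unrestricted. The rest of $U$ is the *null region*. We always take $d$ and $L$ large. When stated, we also assume:

**(C3)** $L\to\infty$, $d=d_L\to\infty$ and $L/d\to\infty$.

### 2.2 P-values and the BH threshold

A *candidate* is a point $t\in U$ with $X'(t)=0\ne X''(t)$. Its sign $\sigma_t$ is $+1$ at a maximum and $-1$ at a minimum. Its *height* is $\sigma_tX(t)$, and its p-value is $F(\sigma_tX(t))$. Here $F$ is the tail function of the height of a local maximum of $Z$. We pair p-value thresholds $q$ with height thresholds $u$ through $q=F(u)$.

Let $N(q)$ count the candidates with p-value at most $q$, and let $n(q)=\mathrm EN(q)$. BH makes
$$
R=\max\{i\ge0:N(\alpha i/N(1))\ge i\}
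$$
rejections, at the threshold $\hat q=\alpha R/N(1)$. (Set $R=\hat q=0$ if there are no candidates.) Note that $N(\hat q)=R$, and that $\alpha N(q)\ge qN(1)>0$ implies $\hat q\ge q$.

Let $\rho$ be the mean number of extrema of $Z$ per unit length, and let $M=\rho L$.

### 2.3 Error definitions

Following [4], let $V$ count the rejections at distance at least $b$ from every change point, and put $\mathrm{FDR}(b)=\mathrm E[V/(R\vee1)]$.

We also consider a stricter count, which penalizes wrong signs and duplicates:
$$
V^*=R-\#\{j:\text{some rejection in }(v_j-b,v_j+b)\text{ has the sign of }a_j\}.
$$
The corresponding rate $\mathrm{FDR}^*(b)$ is at least $\mathrm{FDR}(b)$ for $b\le s$.

### 2.4 The Kac–Rice formula

Identify a candidate with the pair $(t,\xi(t))$, and let $\nu$ be the mean measure of the candidates. Let $\nu_l$ be the mean measure of ordered $l$-tuples of distinct candidates. We use the Kac–Rice formula [1, Theorems 6.2–6.4] in the following forms.

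- The measure $\nu$ is carried by the jets $\xi=(z,-m'(t)/\sqrt\lambda,w)$. Its density in $(t,z,w)$ is $(2\pi)^{-3/2}\lambda^{-1/2}|\lambda z+\tau w-m''(t)|e^{-|\xi|^2/2}$.
- Where the $l$ jets are jointly nondegenerate, $d\nu_l/d\nu^{\otimes l}$ is their joint Gaussian density divided by the product of their marginal densities.
- If each tuple is weighted by a nonnegative functional of $Z$, the expected sum is the $\nu_l$-integral of the conditional mean of that functional given the jets.

Put $\Psi(x)=\mathrm E(x+\tau W)_+$. Local maxima at $t$ of height $x$ then have intensity
$$
f(t,x)=\lambda^{-1/2}\phi(m'/\sqrt\lambda)\,\phi(x-m)\,\Psi\big(\lambda(x-m)-m''\big). \tag{2.2}
$$
For minima, replace $m$ by $-m$. When $m\equiv0$, the intensity is $f_0(x)=-\rho F'(x)/2$, so $F(u)\asymp e^{-u^2/2}$ for $u\ge1$. Integration also gives
$$
\int_u^\infty f(t,x)\,dx\le C(1+|m''|)\exp\Big\{-\frac{m'^2}{2\lambda}-\frac{(u-m)_+^2}{2}\Big\}. \tag{2.3}
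$$
By (2.1), every unit interval $T$ satisfies
$$
\int_{T\times\mathbb R^3}e^{|\xi|^2/4}d\nu\le C. \tag{2.4}
$$

## 3 Local extrema near one change point

Take $m=Ag$. Let $n_A(u)$ be the expected number of local maxima above $u$ in $[-s,s]$, and let $n^b_A(u)$ be the expected number of those with $|t|\ge b$. For $A>0$, the extrema of the wrong sign have mean count $n_{-A}(u)$. For $A>0$ and $u\ge1$, define
$$
\zeta=(u-A)_+,\qquad I=\frac{u^2-\zeta^2}{2},\qquad Q=\lambda\zeta+kA,\qquad P=P(u,A)=\frac{kAQ}{\lambda}. \tag{3.1}
$$

**Lemma 3.1.**

*(i) For all $A>0$ and $u\ge1$, we have $n_A(u)\le Ce^IF(u)$ and $n_{-A}(u)\le CF(u)$.*

*(ii) Along any sequence of pairs $(u,A)$ with $I\to\infty$,*
$$
n_A(u)\sim\bar\Phi(u-A)\sqrt{\frac{Q}{kA}},\qquad \log\frac{n_A(u)}{F(u)}\sim I,\qquad
\sup_{b>0}\Big|\frac{n_A^b(u)}{n_A(u)}-2\bar\Phi(b\sqrt P)\Big|\to0 .
$$

*(iii) There is $u_0$ such that $n_A(u)/F(u)$ is nondecreasing on $[u_0,\infty)$ for every $A>0$.*

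**Proof.** Part (i) follows from (2.1) and (2.3).

(ii) Since $I\le\min(u^2/2,uA)$, we have $Q\ge cu\to\infty$ and $P\ge cI\to\infty$. The intensity at $h$ of maxima above $u$ is
$$
\lambda^{-1/2}\phi(Ag'/\sqrt\lambda)\ \bar\Phi(u-Ag)\ \mathrm E[\Psi(\lambda Z-Ag'')\mid Z>u-Ag]. \tag{3.2}
$$
Set $h=y/\sqrt P$ with $y$ fixed. Then $A(1-g(h))\sim\lambda y^2/(2Q)\to0$.

Both $\mathrm E[\,|Z-x_+|\mid Z>x]$ and $\Psi(x)-x_+$ are bounded in $x$. Hence the last factor of (3.2) is asymptotic to $Q$, and it is at most $CQ$ for every $h$. The normal hazard rate at $x$ lies in $[x_+,x_++1]$, so
$$
\frac{\bar\Phi(u-Ag)}{\bar\Phi(u-A)}=e^{-\lambda\zeta y^2/(2Q)+o(1)},\qquad
\frac{\phi(Ag'/\sqrt\lambda)}{\phi(0)}=e^{-kAy^2/(2Q)+o(1)} .
$$
Therefore the intensity in the variable $y$, divided by $Q\bar\Phi(u-A)/\sqrt{\lambda P}$, tends to $\phi(y)$. For every $y$, this normalized intensity is at most
$$
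C\exp\{-\zeta A(1-g)-A^2g'^2/(2\lambda)\}.
$$

Choose $\delta$ with $g''\le-k/2$ on $[-\delta,\delta]$. For $|h|\le\delta$ the last bound is at most $Ce^{-y^2/8}$. If $A\le u/2$, it is also at most $Ce^{-cuA}\le Ce^{-cy^2}$ for $\delta<|h|\le s$.

Suppose instead that $A>u/2$ and $|h|>\delta$. By (2.1), either $|Ag'|\ge u/(4C_\delta)$ or $Ag\le u/4$. In the second case $(u-Ag)^2\ge\zeta^2+u^2/4$. By (2.1) and (2.3), these $h$ contribute at most $Ce^{-\zeta^2/2-cu^2}=o(\bar\Phi(u-A))$.

Since $Q/\sqrt{\lambda P}=\sqrt{Q/(kA)}\ge1$, dominated convergence proves the first and third assertions. For $A\le u$, the first gives
$$
n_A(u)\ge ce^{-\zeta^2/2}/\sqrt{uA}\ge cF(u)e^I/\sqrt I.
$$
For $A>u$, it gives $n_A(u)\ge1/3\ge cF(u)e^I$. Together with (i), these bounds prove the second assertion.

(iii) With $a=\lambda m+m''$,
$$
\partial_x\log(f/f_0)=m+\lambda\big[(\log\Psi)'(\lambda x-a)-(\log\Psi)'(\lambda x)\big].
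$$
The function $\Psi$ is log-concave, so the right side is nonnegative if $a\ge0$. If $a<0$, then $|a|\le Cm$ by (2.1). Since $(\log\Psi)''(x)\to0$ as $x\to\infty$, the right side is again nonnegative for $x\ge u_0$, with $u_0$ independent of $A$ and $t$. A nondecreasing ratio of densities gives a nondecreasing ratio of tails. ∎

The next lemma solves the worst-case problem for a single jump. From now on write $\ell=\log d$ and $\eta=2\bar\Phi(b\sqrt{P_*})$.

**Lemma 3.2.** *Under (C3), uniformly in $A>0$, $b>0$ and $\alpha/(2M)\le q\le F(1)$,*
$$
n_A^b(u)+n_{-A}(u)\le(\eta+o(1))\,n_A(u)+o(d)\,q .
$$

**Proof.** Lemma 3.1(i) handles $n_{-A}$, and also the case $I\le\ell-\log\ell$. In the remaining case, Lemma 3.1(ii) reduces the claim to $P\ge(1-o(1))P_*$.

Let $A'=\min(A,u)$. Then $I=uA'-A'^2/2$ and $A'^2/(2I)=\vartheta(2I/u^2)$. Hence
$$
P\ge kA'(u-A')+\frac{k^2A'^2}{\lambda}=kI\big\{1+(\chi-1)\vartheta(2I/u^2)\big\}, \tag{3.3}
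$$
with equality if $A\le u$. Since $u^2\le(2+o(1))\log L$, we have $\beta-o(1)\le2I/u^2\le1$. The claim follows because $\vartheta$ is increasing and uniformly continuous on $[0,1]$, with $\vartheta(1)=1$. ∎

For a fixed tolerance we need a large deviation version.

**Lemma 3.3.** *Fix $b\in(0,s)$ and $\varepsilon>0$. For all $A>0$ and $u\ge1$,*
$$
n_A^b(u)/F(u)\le C\,\{1+n_A(u)/F(u)\}^{1-\kappa(b)+\varepsilon}.
$$

**Proof.** At a point $h\in[b,s)$, put $H=g^2+g'^2/\lambda$, so that $1-\kappa=\max(g,g^2/H)$. Consider
$$
E=u^2/2-(u-Ag)_+^2/2-A^2g'^2/(2\lambda).
$$
If $A\le u$, then $A^2/2\le I$ and
$$
E=gI+(g-H)A^2/2\le I\max(g,2g-H)\le(1-\kappa(h))I .
$$
If $A>u$, then $I=u^2/2$. The quantity $E$ equals $uAg-A^2H/2$ while $Ag\le u$, and decreases in $A$ afterwards. So $E\le Ig^2/H$.

By log-concavity $\kappa$ is nondecreasing, so $E\le(1-\kappa(b))I$ in both cases. Apply this with $\lambda$ slightly increased, and use the spare Gaussian factor to integrate $1+|Ag''|$ in (2.3). The result is $n_A^b/F\le Ce^{(1-\kappa(b)+\varepsilon/2)I}$. Finally, Lemma 3.1(ii) gives $e^{(1-\varepsilon')I}\le C(1+n_A/F)$ for each $\varepsilon'>0$. ∎

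## 4 Local extrema along the whole sequence

The estimates of this section are uniform over $\mathcal S(L,d)$. Put
$$
\bar n(q)=Mq+\sum_jn_{|A_j|}(u).
$$
By Lemma 3.1, $n(q)=\bar n(q)+O(Jq)$ for $q\le F(1)$, and $\bar n(q)/q$ is nonincreasing for $q\le F(u_0)$.

The extrema of $X$ and $Z$ agree outside the supports, and the supports contain $O(J)$ of them on average by (2.4). Under (C3), the ergodic theorem and monotonicity in $q$ therefore give $\sup_q|N(q)/M-q|\to0$ in probability. Since $\hat q=\alpha N(\hat q)/N(1)$,
$$
N(1)/M\to1\quad\text{and}\quad\hat q\to0\quad\text{in probability.} \tag{4.1}
$$

Call a candidate of height above $u$ *$D$-crowded* if another such candidate lies within distance $D$.

**Lemma 4.1.** *Fix $D\ge1$ and let $d>2(D+s)$. For small $q$, the expected number of $D$-crowded candidates is at most $Cq^cn(q)$, where $c$ and $C$ depend on $D$.*

**Proof.** If $|t-v_j|\le D+s$, set $A=A_j$ and $v=v_j$. If there is no such $j$, set $A=0$ and $v=t$. Then $m=Ag(\cdot-v)$ on $[t-D,t+D]$. Put $\zeta=(u-|A|)_+$, and let $\|\cdot\|$ be the norm of $C^2[-D,D]$.

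*Step 1.* There is $\varepsilon_0>0$ such that a candidate above $u$ is not crowded whenever
$$
\|Z(t+\cdot)-\sigma_t\zeta r\|\le\varepsilon_0u. \tag{4.2}
$$
This is a deterministic and homogeneous statement, so take $u=1$ and $\sigma_t=1$. Suppose it fails along a sequence with $\varepsilon_0\to0$. We may assume that $A\to A_\infty\in[-\infty,\infty]$ and $t-v\to h_0$.

If $|A_\infty|\ge1$, then $\|Z(t+\cdot)\|\to0$. Every candidate above 1 in the window has $|Ag|\ge1-o(1)$ and $|Ag'|=o(1)$. By (2.1), its distance from $v$ tends to zero. But $X''$ does not vanish near $v$, so Rolle's theorem allows only one such candidate.

If $|A_\infty|<1$, then $X(t+h)$ converges in $C^2$ to $A_\infty g(h_0+h)+(1-|A_\infty|)r(h)$. This limit is at least 1 at $h=0$. Hence either $A_\infty=0$, or $A_\infty>0$ and $h_0=0$. In both cases the limit has modulus below 1 for $h\ne0$ and negative second derivative at 0. Again there is only one candidate above 1.

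*Step 2.* Gaussian regression gives $Z(t+h)=\xi(t)\cdot\mathbf r(h)+\Delta_t(h)$, where
$$
\mathbf r=\big(r,\,-r'/\sqrt\lambda,\,-(r''+\lambda r)/\tau\big)
$$
and $\Delta_t$ is independent of $\xi(t)$. Put $\xi_0=(\sigma_t\zeta,0,0)$, and call a jet *typical* if $|\xi-\xi_0|\le\varepsilon u$. Choose $\varepsilon\le1$ so that a typical jet and $\|\Delta_t\|\le\varepsilon_0u/2$ together imply (4.2). By the Kac–Rice formula and the Borell–TIS inequality, the candidates above $u$ with $\|\Delta_t\|>\varepsilon_0u/2$ have mean count at most $Ce^{-cu^2}n(q)$.

*Step 3.* A candidate above $u$ has $\sigma_tZ(t)>u-|A|$, so $|\xi|^2\ge\zeta^2+|\xi-\xi_0|^2$. Integrating the density of $\nu$ and using (2.1), the atypical candidates above $u$ have mean count at most
$$
Cu\,e^{-\varepsilon^2u^2/4}\Big(Le^{-u^2/2}+\sum_je^{-(u-|A_j|)_+^2/2}\Big).
$$
If $I$ exceeds a large constant, the $j$th term of the sum is at most $Cu\,n_{|A_j|}(u)$ by Lemma 3.1(ii). Otherwise it is at most $Cq$. Since $n(q)\ge cLq$,
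$$
\nu(\text{atypical, above }u)\le Ce^{-cu^2}n(q). \tag{4.3}
$$
The three steps prove the lemma. ∎

Call a tuple *$D$-separated* if all its mutual distances exceed $D$.

**Lemma 4.2.** *Fix $l\ge2$, and let $B$ be a Borel set with $\nu(B)\le n$. For $D\ge D_l$, the total variation of $\nu_l-\nu^{\otimes l}$ on the $D$-separated tuples in $B^l$ is at most $C_lD^{-\theta/2}n^{l-\theta/2}$.*

**Proof.** The jets have covariance $\Sigma=\mathrm{Id}+E$. The diagonal blocks of $E$ vanish, and its $(i,j)$ block is $O(|t_i-t_j|^{-\theta})$. Since $\Sigma^{-1}=\mathrm{Id}-E+E\Sigma^{-1}E$, the density $\Lambda=d\nu_l/d\nu^{\otimes l}$ satisfies
$$
|\log\Lambda|\le\max_{i<j}T_{ij},\qquad T_{ij}=C_l|t_i-t_j|^{-\theta}(1+|\xi_i|^2+|\xi_j|^2).
$$
Thus $|\Lambda-1|\le\sum_{i<j}(e^{T_{ij}}-1)$. For large $D$,
$$
(e^{T_{12}}-1)^{2/\theta}\le C_l|t_1-t_2|^{-2}\big(e^{|\xi_1|^2/4}+e^{|\xi_2|^2/4}\big).
$$
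By (2.4), the right side has integral at most $C_ln/D$ over the separated pairs in $B^2$. By Hölder's inequality, the integral of $e^{T_{12}}-1$ is at most $(C_ln/D)^{\theta/2}n^{2-\theta}$. The other coordinates contribute a factor of at most $n^{l-2}$. ∎

The next two lemmas cover, respectively, many and few rejections.

**Lemma 4.3.** *Assume (C3). Let $N_B(q)$ count the candidates in a Borel set $B=B_L$ with p-value at most $q$, and let $n_B(q)$ be its mean. If $K_L\to\infty$ and $q_L\to0$, then*
$$
\sup\big\{|N_B(q)-n_B(q)|/\bar n(q):\ q\le q_L,\ \bar n(q)\ge K_L\big\}\to0
$$
*in probability. The number of $2s$-crowded candidates is $o_{\mathrm P}(\bar n(q))$ uniformly over the same range.*

**Proof.** Fix $D\ge\max(D_2,2s,1)$. Let $N'$ be $N_B(q)$ with the $D$-crowded candidates removed. Lemmas 4.1 and 4.2 give
$$
\mathrm E(N_B-N')\le Cq^c\bar n,\qquad \mathrm EN'^2\le n_B^2+C\bar n^{2-\theta/2}.
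$$
It follows that $\mathrm E|N_B-n_B|\le C\bar n(\bar n^{-\theta/4}+q^c)$.

Define $q_i$ by $\bar n(q_i)=(1+\varepsilon)^{-i}\bar n(q_L)$, stopping at the first value below $K_L$. Because $\bar n(q)/q$ is nonincreasing, $q_i\le(1+\varepsilon)^{-i}q_L$. The mean relative errors on this grid therefore sum to at most $C_\varepsilon(K_L^{-\theta/4}+q_L^c)\to0$. Apply Markov's inequality on the grid, interpolate by monotonicity, and let $\varepsilon\to0$. The crowded count is also monotone in $q$, so the same argument applies to it. ∎

Partition $U$ into *cells*, namely the supports and null intervals of length at most one. Fix $Y>0$ and consider only candidates with p-value at most $Y/M$. Let $\pi_i$ be their mean count in cell $i$. In the *independent model*, the cells are independent and each contains at most one point. The mean measure of that point is the restriction of $\nu$ to those candidates, divided by $\max(1,\pi_i)$.

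The following lemma adapts the classical Poisson approximation for high extrema (see [12] and [1, Chapter 10]). Here some cells may have mass of order one.

**Lemma 4.4.** *Assume (C3), and suppose that $n(Y/M)$ is bounded. Then $\max_i\pi_i\le1+o(1)$. For any fixed number of disjoint Borel sets of candidates with p-value at most $Y/M$, the joint laws of their counts in the actual and independent models have total variation distance tending to zero. The sets may depend on $L$.*

**Proof.** The first claim follows from Lemma 4.1 with $D=2s+1$. For the second, we compare mixed factorial moments. Such a moment is the expected number of ordered $l$-tuples of distinct points in a product set $\mathcal B$. Fix a large $D$, and let $\mathcal B_D$ be the $D$-separated part of $\mathcal B$.

If two points in distinct cells are within distance $D$, then one of them is in the null region. Such pairs have $\nu^{\otimes2}$-mass $O(D/M)$. The moment in the independent model is therefore $\nu^{\otimes l}(\mathcal B_D)+o(1)$.

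In the actual model, discard the 1-crowded candidates. With probability tending to one, nothing is discarded. Each remaining point has at most $2D$ others within distance $D$. Thus each power of their number is bounded by a constant times one plus the number of separated tuples of that order. By Lemma 4.2, their number has bounded moments of all orders. By Lemma 4.1, the probability that two of them are within distance $D$ tends to zero. The Cauchy–Schwarz inequality now shows that nonseparated tuples contribute $o(1)$.

It remains to bound the mean number of separated tuples that contain a discarded point. We use the notation of Lemma 4.1 with window 1. Tuples with an atypical jet contribute at most $C_lD^{-\theta/2}+o(1)$, by (4.3) and Lemma 4.2.

If all jets are typical, each has norm at most $2u$. Given these jets, $\Delta_{t_i}$ has a mean of norm at most $C_lD^{-\theta}u\le\varepsilon_0u/4$, and its covariance is dominated by the unconditional one. By Anderson's inequality, the conditional probability that (4.2) fails is at most $\mathrm P(\|\Delta_0\|>\varepsilon_0u/4)$. This tends to zero, because $u\to\infty$.

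Hence the moment for the remaining points is $\nu^{\otimes l}(\mathcal B_D)+O(D^{-\theta/2})+o(1)$. Let $L\to\infty$ and then $D\to\infty$. The moments in the two models differ by $o(1)$. Their subsequential limits are at most $C^l$, and so determine the limiting laws. ∎

## 5 Asymptotic worst-case FDR

**Theorem 5.1.** *Assume (C1)–(C3), fix $\alpha\in(0,1)$, and define $P_*$ by (1.1). Uniformly in $0<b\le s$,*
$$
\sup_{\mathcal S(L,d)}\mathrm{FDR}(b)=\alpha+2(1-\alpha)\bar\Phi\big(b\sqrt{P_*}\big)+o(1).
$$
*The same formula holds for $\mathrm{FDR}^*(b)$. The supremum is asymptotically attained by a staircase with equal, equally spaced jumps.*

**Proof.** It suffices to bound $\mathrm{FDR}^*$ from above and $\mathrm{FDR}$ from below, along arbitrary sequences $b=b_L$.

For the upper bound, take any sequence of signals. Call a candidate *bad* if it is at distance at least $b$ from all change points, or if it lies in a support and has the wrong sign. Then $V^*$ is at most the number of bad rejections plus the number of $2s$-crowded rejections.

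The function $y\mapsto\bar n(y/M)$ is increasing, and its ratio to $y$ is nonincreasing for $y\le MF(u_0)$. Along a subsequence it therefore converges on $(0,\infty)$ to a function $G$. This limit is either identically infinite or finite and continuous. Put $\omega=\lim_{y\to\infty}G(y)/y$.

*Step 1. If $\alpha\omega\ge1$, then $R\to\infty$ in probability.* When $G\equiv\infty$, Lemma 4.3 gives $N(1/M)\to\infty$, which suffices.

Otherwise $y/\alpha\le G(y)\le G(1)y$ for $y\ge1$. Take $y_i=K^i$ for $1\le i\le l$, and consider the counts $N(y_i/M)$ in the independent model with $Y=y_l$. Up to $o(1)$, they have the following properties.

- Their means are at least $y_i/\alpha$.
- Their variances are at least $y_i$, because of the null cells.
- Their covariances lie in $[0,G(1)y_i]$ for $i<j$.

Let $L\to\infty$ and then $K\to\infty$. By the central limit theorem, the standardized counts tend to independent normal variables. By Lemma 4.4, in the actual model some $i$ satisfies $N(y_i/M)\ge y_i/\alpha+1$ with limiting probability at least $1-2^{-l}$. By (4.1), this forces $R\ge K$ outside an event of vanishing probability. Since $l$ is arbitrary, $R\to\infty$.

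*Step 2. The upper bound when $R\to\infty$.* By (4.1), $M\hat q\sim\alpha R$ in probability. Lemma 4.3 applies at $\hat q$ if $K_L\to\infty$ and $q_L\to0$ slowly enough, and it gives $R\sim\bar n(\hat q)$. Hence
$$
M\hat q\sim\alpha R,\qquad\sum_jn_{|A_j|}(\hat u)\sim(1-\alpha)R,\qquad\hat u=F^{-1}(\hat q). \tag{5.1}
$$
Apply Lemma 4.3 to the bad candidates, and bound their mean count by Lemma 3.2. This gives
$$
V^*/R\le\alpha+(1-\alpha)\eta+o_{\mathrm P}(1).
$$

*Step 3. The upper bound when $\alpha\omega<1$.* There are $\varepsilon,y_0>0$ such that, for large $L$, $\bar n(q)\le(1-\varepsilon)Mq/\alpha$ whenever $y_0/M\le q\le F(u_0)$. Let $K_L\to\infty$. On the event $M\hat q\ge K_L$, Lemma 4.3 gives $R\le(1-\varepsilon+o_{\mathrm P}(1))R$. That event therefore has vanishing probability, so $R$ is tight.

Fix an integer $K$ and put $Y=\alpha K$. Consider the step-up procedure with critical values $c_i=\min(\alpha i,Y)/M$. Let $R^\circ$ be its number of rejections, of which $V^\circ$ are bad.

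By (4.1) and the continuity of $G$, with probability tending to one no p-value lies between $\alpha i/M$ and $\alpha i/N(1)$ for any $i\le K$. The two procedures then agree on $\{R\le K\}$. Using Lemma 4.1 to remove the crowded rejections,
$$
\mathrm{FDR}^*(b)\le\mathrm E[V^\circ/(R^\circ\vee1)]+\mathrm P(R>K)+o(1).
$$
The ratio on the right is a bounded function of $2K$ counts. By Lemma 4.4, we may compute its mean in the independent model.

There we use the usual leave-one-out argument [3, 8]. Let $R_i$ be the number of rejections when the content of cell $i$ is replaced by a single p-value equal to zero. Then $R_i$ is independent of that cell. The point of cell $i$ is rejected exactly when its p-value is at most $c_{R_i}$, and in that case $R^\circ=R_i$.

For $\alpha/M\le q\le Y/M$, we have
$$
\mathrm P(\text{cell }i\text{ has a bad point with }p\le q)\le(\eta+o(1))\,\mathrm P(\text{cell }i\text{ has a point with }p\le q)+e_iq .
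$$
For a null cell, $e_i$ is $(1-\eta)\rho$ times its length. For a support, $e_i=o(d)$ by Lemma 3.2. Thus $\sum_ie_i\le(1-\eta+o(1))M$. Take $q=c_{R_i}$, divide by $R_i$, take expectations and sum over cells:
$$
\mathrm E\frac{V^\circ}{R^\circ\vee1}\le(\eta+o(1))\,\mathrm P(R^\circ>0)+\frac\alpha M\sum_ie_i\le\eta+\alpha(1-\eta)+o(1).
$$
Letting $K\to\infty$ completes the upper bound.

*Step 4. The lower bound.* Take $J\sim L/d$ jumps of a common size $A$, at spacing $d$. We choose $A$ and $q_*=F(u_*)\to0$ such that
$$
Jn_A(u_*)\ge2Mq_*/\alpha\to\infty,\qquad P(u_*,A)\sim P_*. \tag{5.2}
$$

If $\chi\le1$, take $q_*=\alpha/(8\rho d)$ and $A=u_*\sim\sqrt{2\ell}$. Then $n_A(u_*)\to1/2$ and $P\sim k\chi\ell$, so (5.2) holds.

If $\chi>1$, take $K=\min(\log L,\sqrt J)$ and $q_*=K/M$. As $A$ runs from 0 to $u_*$, the continuous function $Jn_A(u_*)$ goes from $O(K/d)$ to $(1/2+o(1))J$. Choose $A$ so that it equals $2K/\alpha$. Then $n_A(u_*)/F(u_*)\asymp d$, so $I\sim\ell$ by Lemma 3.1. Since $u_*^2\sim2\log L$, the equality case of (3.3) gives (5.2).

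By (5.2), (4.1) and Lemma 4.3, $\hat q\ge q_*$ with probability tending to one. So $R\to\infty$, and (5.1) holds. In particular $n_A(\hat u)/F(\hat u)\asymp d$, so $I\to\infty$ at $\hat u$. Lemmas 3.1(ii) and 4.3 give
$$
V/R\ge\alpha+2(1-\alpha)\bar\Phi\big(b\sqrt{P(\hat u,A)}\big)-o_{\mathrm P}(1).
$$
Finally, $P$ is nondecreasing in $u$. Hence $P(\hat u,A)\le P(u_*,A)\sim P_*$ with probability tending to one. ∎

For fixed $b$, the excess over $\alpha$ in Theorem 5.1 tends to zero. We now find its size when the change points have positive density. Call a signal on $\mathbb R$ *periodic* if its sequence of jumps is nonempty and repeats, so that $m$ is periodic. The period and the sizes within a period are arbitrary. Let $\Gamma(d,b)$ be the supremum of $\limsup_{L\to\infty}\mathrm{FDR}(b)$ over periodic signals with spacing at least $d$.

**Theorem 5.2.** *Assume (C1) and (C2), and fix $\alpha\in(0,1)$.*

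*(i) If $b\ge s$, then $\Gamma(d,b)\le\alpha$.*

*(ii) If $0<b<s$, then $\Gamma(d,b)=\alpha+d^{-\kappa(b)+o(1)}$ as $d\to\infty$, with $\kappa(b)\in(0,1)$ given by (1.2). In particular, $\Gamma(d,b)>\alpha$ for all large $d$.*

**Proof.** Fix a signal with period $\Pi$. Let $\mathcal N(q)$ be the mean number of candidates per unit length with p-value at most $q$. Let $\mathcal V(q)$ be the same quantity for those at distance at least $b$ from all change points. By the ergodic theorem, the corresponding counts divided by $L$ converge almost surely to these continuous functions, uniformly in $q$.

Lemma 3.1(ii) gives $\mathcal N(q)/q\to\infty$ as $q\to0$, so $\liminf\hat q>0$. Every limit point of $V/R$ therefore has the form
$$
\frac{\alpha\mathcal V(q)}{q\,\mathcal N(1)},\qquad\text{where }q>0\text{ and }\alpha\mathcal N(q)=q\,\mathcal N(1). \tag{5.3}
$$
If $b\ge s$, only candidates in the null region enter $\mathcal V$. Then $\mathcal V(q)\le q\mathcal N(1)$, which proves (i).

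For (ii), we have $\mathcal N(1)=\rho+O(1/d)$ and $\mathcal N(q)\le\rho q+C/d$. Hence $q=O(1/d)$ in (5.3). By Lemma 3.1(i), with sums taken over one period,
$$
\frac1\Pi\sum_j\frac{n_{|A_j|}(u)}{F(u)}=\rho\Big(\frac1\alpha-1\Big)+O(1/d), \tag{5.4}
$$
and the ratio in (5.3) equals
$$
\alpha+O(1/d)+\frac{\alpha}{\mathcal N(1)\,\Pi}\sum_j\frac{n^b_{|A_j|}(u)}{F(u)}. \tag{5.5}
$$
There are at most $\Pi/d$ terms. By Lemma 3.3, Hölder's inequality and (5.4), the last sum is at most
$$
C(\Pi/d)^{\kappa(b)-\varepsilon}\,\Pi^{1-\kappa(b)+\varepsilon}
$$
for every small $\varepsilon>0$. This proves the upper bound.

For the lower bound, take equal jumps $A$ and $\Pi=d$. Then (5.4) and Lemma 3.1 give $I\sim\ell$. Since $\kappa(b)<1$, by (5.5) it suffices to choose $A$ with $n_A^b(u)/F(u)\ge d^{1-\kappa(b)-o(1)}$. Recall that $1-\kappa=\max(g,g^2/H)$, where $H=g^2+g'^2/\lambda$.

If $g(b)\le H(b)$, take any fixed $A>0$. Then $uA\sim\ell$. For $h\in[b,b+1/\ell]$ and $x\ge u$, (2.2) gives
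$$
f(h,x)/f_0(x)\ge ce^{uAg(h)}=d^{g(b)+o(1)}.
$$
Integration gives the required bound.

If $g(b)>H(b)$, take $A=\sqrt{2\ell}\,g(b)/H(b)$. Since $A\ge\sqrt{2\ell}$ and $I\sim\ell$, we have $u\sim\sqrt{2\ell}$. For $h\in[b,b+1/\ell]$ and $x\in[u,u+1]$, the argument of $\Psi$ in (2.2) is
$$
\sqrt{2\ell}\,\Big\{\frac{g'(b)^2-g(b)g''(b)}{H(b)}+o(1)\Big\}.
$$
By log-concavity this is at least $-o(\sqrt\ell)$, so that factor is at least $d^{-o(1)}$. The two Gaussian factors multiply to $d^{-1+g(b)^2/H(b)+o(1)}$, while $F(u)=d^{-1+o(1)}$. Integration completes the proof. ∎

**Example 5.3 (Polynomial kernels).** Let $z$ be white noise, and let $g(t)=(1-t^2/s^2)_+^n$ for an integer $n\ge3$. Conditions (C1) and (C2) hold, with $k=2n/s^2$ and $\lambda=\int g''^2/\int g'^2$. Evaluating the beta integrals gives
$$
\chi=\frac{8n(2n-3)}{3(n-1)(4n-1)}>1 .
$$
With $s=\gamma\sqrt{2n}$ we have $k=\gamma^{-2}$, and for large $n$ the kernel is close to a Gaussian of standard deviation $\gamma$. If $\log d=o(\log L)$, the worst-case FDR is
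$$
\alpha+2(1-\alpha)\bar\Phi\Big(\frac b\gamma\sqrt{\log d}\Big)+o(1).
$$
The other phase also occurs. Noise with spectrum concentrated at high frequencies makes $\lambda$ arbitrarily large, and hence $\chi<1$, for the same kernel.

## 6 Discussion

### 6.1 The choice of tolerance

To obtain an overall level $\alpha'\in(\alpha,1)$ from BH at level $\alpha$, the smallest valid tolerance is asymptotically
$$
b=P_*^{-1/2}\,\bar\Phi^{-1}\Big(\frac{\alpha'-\alpha}{2(1-\alpha)}\Big).
$$
Computing it requires a lower bound on the spacing and no information on the jump sizes. The guarantee includes signs and duplicates. Lowering $\alpha$ cannot compensate for a tolerance that is too small, because the limiting worst-case FDR is at least $2\bar\Phi(b\sqrt{P_*})$ at every fixed level.

### 6.2 Scope of the results

The results are asymptotic, and they treat the height distribution $F$ as known, as does the theory in [4]. Condition (C1) excludes a sharply truncated Gaussian kernel, which is discontinuous at its endpoints. Theorem 5.1 is uniform over all separated signals, whereas the upper bound on the excess in Theorem 5.2 is proved for periodic signals. Whether the same exponent holds uniformly over $\mathcal S(L,d)$ is left open.
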